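\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Af}{\mathcal{A}^{\flat}}
\newcommand{\Algs}{\mathfrak{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
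\DeclareMathOperator{\clip}{clip}

\title{Limitations of Membership Queries over Almost Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership queries are useless for distribution-free agnostic learning and of limited use in testable learning. Over the uniform distribution, they give superpolynomial speedups under standard assumptions. We ask which other fixed distributions allow such speedups, and show that almost none do.

For all but a $2^{-\Omega(n)}$ fraction of the distributions on $\{0,1\}^n$, and for every concept class, an agnostic query learner can be made sample-only. This holds even if the learner has exponentially long advice about the distribution. The conversion preserves the sample size, the hypothesis class and, up to table lookups, the running time. It increases the excess error by a constant factor.

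We then determine what queries can still achieve. Give the points i.i.d.\ weights, and let $\lambda$ be the mass of the lighter half of the domain. Every class that is agnostically learnable with queries over the uniform distribution remains learnable to error $\opt/(2\lambda)+\eps$. This factor is optimal for parities and decision trees, assuming the hardness of noisy (sparse) parity, and unconditionally for statistical algorithms with unrestricted membership queries. For a uniformly random distribution, it equals $1/(1-\ln 2)\approx 3.26$.
\end{abstract}

\section{Introduction}

In distribution-specific agnostic learning, a distribution $\D$ on $\{0,1\}^n$ is fixed first, and the learner is designed for it. The learner receives examples $(x,f(x))$, where $x\sim\D$ and $f$ is an arbitrary Boolean function. It competes with $\opt$, the smallest error of a concept in a class $\CC$. We consider two guarantees:
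\begin{itemize}
\item \textbf{Agnostic:} the hypothesis has error at most $\opt+\eps$.
\item \textbf{Semi-agnostic with ratio $c$:} the hypothesis has error at most $c\cdot\opt+\eps$.
\end{itemize}
A learner with \emph{membership queries} may also evaluate $f$ at points of its choice.

\subsection{The Power of Membership Queries over the Uniform Distribution}

Over the uniform distribution, parities \cite{GL89} and decision trees \cite{GKK08} are agnostically learnable with queries in polynomial time. From examples alone, no constant ratio is achievable for these classes if learning (sparse) parities is hard at every constant noise rate. Feldman \cite{Fel09} obtained a separation from any one-way function.

Two results limit this power. Feldman \cite{Fel09} showed that queries can be removed from distribution-free agnostic learners. Lange and Qiao \cite{LQ25} considered \emph{testable} learners \cite{RV23}, which must accept a reference distribution and must either succeed or reject on all others. They showed that a testable agnostic learner with queries yields a sample-only learner for the reference distribution.

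Both reductions run the learner on a distribution manufactured from the data. They therefore need a guarantee on a rich family of distributions, and say nothing about a learner designed for just one.

\subsection{Limitations of Membership Queries over Typical Distributions}

These results suggest that queries become useful once the distribution is fixed. However, the uniform distribution is a very special choice.

\begin{question}
Do membership queries help agnostic learning over a \emph{typical} fixed distribution? If not, what ratio can they still guarantee?
\end{question}

The answer to the first question is no. Below, fractions of distributions refer to volume in the probability simplex.

\begin{theorem}[Corollary~\ref{cor:all} and Theorem~\ref{thm:simplex}, informal]\label{thm:i1}
For all but a $2^{-\Omega(n)}$ fraction of distributions $\D$, the following holds for every class $\CC$. Suppose that a query algorithm with up to $2^{n/2}$ bits of advice about $\D$ learns $\CC$ over $\D$ to error $\opt+\eps$, in time at most $2^{n/100}$. Then a sample-only algorithm achieves error $\opt+5\eps$, with the same advice, the same number of examples, and essentially the same running time.
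\end{theorem}

The theorem is unconditional, and both the class and the learner may be chosen after $\D$. More generally, take any sufficiently spread-out distribution $\mu$ and multiply its probabilities by i.i.d.\ weights. Even weights $1\pm\rho$ cause the collapse, with excess error $O(\eps/\rho)$. Limited independence suffices. Hence, for each polynomial size bound, there is a distribution with polynomial-size density circuits over which learners of that size gain nothing from queries.

The answer to the second question depends on a single number: the mass $\lambda$ carried by the lighter half of the weights.

\begin{theorem}[Theorem~\ref{thm:upper}, Proposition~\ref{prop:lpn} and Theorem~\ref{thm:sq}, informal]\label{thm:i2}
Let $\D$ be a typical reweighting of $\mu$.
\begin{itemize}
\item An agnostic query learner over $\mu$ yields a learner over $\D$ with ratio $1/(2\lambda)$ that uses no examples from $\D$.
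\item A query learner over $\D$ with any smaller ratio yields a weak learner over $\mu$ that uses no queries.
\end{itemize}
\end{theorem}

\begin{corollary}
Suppose that polynomial-size circuits cannot learn parities of $\log n$ variables at noise rate $0.15$. Then, for almost every distribution, the best ratio achievable with queries in polynomial time is exactly $1/(1-\ln2)$. This holds for parities, for $(\log n)$-juntas, and for polynomial-size decision trees.
\end{corollary}

The algorithm also has a worst-case version. If the values of $\D/\mu$ are within a factor $\kappa$ of each other, a change of measure gives ratio $\kappa$. Theorem~\ref{thm:worst} improves this to $(1+\kappa)/2$. Random weights in $\{1,\kappa\}$ show that this is optimal, in the same sense as above.

\subsection{Technical Overview}

As a warm-up, let $r:\{0,1\}^n\to\{\pm1\}$ be a random function, and let $\D$ be uniform on $\{x:r(x)=1\}$. Given any function $y$, consider the target $f=r\cdot y$. Examples from $\D$ look like uniform points labeled by $y$. A query at a new point returns a fair coin, because $r$ masks $y$. We can therefore simulate a query learner for $\D$ from uniform examples of $y$.

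The pair $(\D,f)$ also appears in \cite{LQ25}, where $f$ is drawn first and the examples are filtered to those with $y=f$. Our starting observation is that the resulting $\D$ is independent of $y$. It can thus be drawn first and fixed. For general weights, we let $r$ indicate the heavier half. Queries still return fair coins, while examples now reveal $y$ with noise rate $\lambda$.

Two difficulties remain. First, the learner depends on $\D$. For instance, its advice could list $r$ on a set of Goldreich--Levin queries. We consider the set of all weight vectors for which a given learner is correct. If this set is not tiny, then after fixing a few weights, the others look independent to any procedure that reads few of them. We choose $f$ to be pure noise at the fixed points. The simulator never needs to know where those points are.

Second, the simulator must work over $\D$, where the labels may depend on the weights. A regularity argument replaces such labels by a simple stochastic labeling, to which a union bound applies.

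\subsubsection{Achieving the Threshold}

We use the learner over $\mu$ to build a predictor $p$ of $f$ whose residual is uncorrelated with certain tests derived from $\CC$. We then predict randomly, with mean equal to a clipped linear function of $p$. The target may be arbitrarily correlated with the weights. However, the predictor and the competing concept have short descriptions, so they cannot be. Splitting each weight into the median weight and a deviation reduces the analysis to a pointwise inequality.

\subsection{Related Work and Discussion}

\paragraph{Removing queries.}
The closest works are \cite{Fel09,LQ25}, discussed above. Angluin and Kharitonov \cite{AK95} use signatures to neutralize queries in distribution-free realizable learning. Our reduction also weakens the hypothesis needed for the unbiased refutation result of \cite{LQ25}: soundness on one distribution suffices (Corollary~\ref{cor:ref}). Their statistical lower bound requires testability, whereas Theorem~\ref{thm:sq} does not, and it allows arbitrary membership queries. In the other direction, recent work uses queries to obtain proper testable learners \cite{BDF26} and learners that abstain under distribution shift \cite{KPSV26}.

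\paragraph{Advice and regularity.}
Lemma~\ref{lem:pre} is a form of presampling \cite{Unr07,CDGS18}, proved by the maximal-restriction argument of \cite{GLMWZ16}. Lemma~\ref{lem:transfer} uses the regularity argument of \cite{TTV09}. It is similar in spirit to the equivalence of adaptive and oblivious adversaries \cite{BV25}.

\paragraph{Multiaccuracy.}
Lemma~\ref{lem:boost} combines the iteration of \cite{HKRR18} with boosting by relabeling \cite{KK09,Fel10}. Proving a loss bound by replacing the true labels with predicted ones is the method of \cite{GHKRW23}. Multicalibration is known to handle shifts whose density ratios are captured by the class of tests \cite{KKGKR22}. Our density ratios are unpredictable, and we determine the resulting loss.

\subsubsection{Directions for Future Work}

Our learners can sample $\D$, but they lack the information needed to evaluate its density. Some such restriction is necessary (Remark~\ref{rem:advice}). Is there a distribution with a public polynomial-time sampler over which the same collapse holds? Also, our algorithm achieving $1/(2\lambda)$ is improper, and we do not know the optimal ratio for proper learners.

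\section{Preliminaries}

\subsection{Errors and Learners}

Let $\X=\{0,1\}^n$. Boolean functions take values in $\{\pm1\}$, and $\clip$ denotes projection onto $[-1,1]$. A \emph{labeling} is a function $p:\X\to[-1,1]$. We write $(\D,p)$ for the law of $(x,y)$, where $x\sim\D$ and $y\in\{\pm1\}$ has conditional mean $p(x)$. For $h:\X\to[-1,1]$, let
\[
\err_\D(h,p)=\E_{x\sim\D}\Big[\frac{1-h(x)p(x)}2\Big].
\]

\begin{definition}[Soundness and learning]
A query algorithm $\A$ receives examples from $(\D,f)$ and an oracle for a Boolean function $f$. It is \emph{$(c,\eps,\delta)$-sound against $g$ over $\D$} if, for every $f$, with probability at least $1-\delta$ it outputs either $\bot$ or a Boolean $h$ with
\[
\err_\D(h,f)\le c\cdot\err_\D(g,f)+\eps .
\]
It \emph{$(c,\eps,\delta)$-learns} $\CC$ if it never outputs $\bot$ and is sound against every $g\in\CC$. For sample-only algorithms we require these guarantees for all labelings, Boolean or not. Throughout, $c\ge1$.
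\end{definition}

The following results are used only in applications to specific classes.

\begin{fact}[\cite{GL89,GKK08}]\label{fact:gl}
Over the uniform distribution, given queries to a Boolean $h$, one can output in time $\poly(n/\tau)$ a list that, with probability $0.99$, contains every parity $\chi$ with $|\E[h\chi]|\ge\tau$. Parities and polynomial-size decision trees are $(1,\eps,1/3)$-learnable with queries over the uniform distribution in time $\poly(n/\eps)$.
\end{fact}

\subsection{Random Reweightings}

\begin{definition}[Weight profile]
A \emph{profile} is a list $0\le\omega_1\le\dots\le\omega_R$ of rationals with mean $1$, not all equal, with $R$ even. We set
\[
B=\omega_R,\qquad \lambda=\frac1R\sum_{j\le R/2}\omega_j<\frac12,\qquad \beta=1-2\lambda .
\]
\end{definition}

\begin{definition}[Random reweighting]
Let $\mu$ be a distribution on $\X$. Let the \emph{seeds} $u=(u_x)_{x\in\X}$ be uniform in $[R]$ and $k$-wise independent, where $k=\infty$ means fully independent. Define
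\[
w(x)=\omega_{u_x},\qquad Z=\E_\mu[w],\qquad \D(x)=\D_u(x)=\frac{w(x)\mu(x)}{Z}.
\]
Let $r(x)=1$ if $u_x>R/2$, and $r(x)=-1$ otherwise.
\end{definition}

The profile $(0,2)$ restricts $\mu$ to a random half of the domain and has $\lambda=0$. The profile proportional to $(1,\kappa)$ has $\lambda=1/(1+\kappa)$.

\paragraph{Standing assumptions.}
Before drawing $u$, we fix integers $S,t\ge1$, a set $\HH$ of at most $2^S$ Boolean functions, and a set $\Algs$ of at most $2^S$ randomized query algorithms. Each algorithm takes at most $t$ examples, makes at most $t$ queries, and has outputs in $\HH\cup\{\bot\}$. For instance, $\Algs$ may contain all time-$t$ algorithms whose code and advice have fewer than $S$ bits. We assume that $t$ exceeds $n$, $B$ and a large absolute constant, and that
\begin{equation}\label{eq:size}
\min\{N,k\}\ge S\,t^{30},\qquad\text{where } N=1/\max_x\mu(x).
\end{equation}
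We have not optimized the exponent. Since $t$ is only an upper bound, taking it large makes the $O(1/t)$ terms below negligible at no cost in running time. All constants in $O(\cdot)$ are absolute, and $K$ denotes a sufficiently large absolute constant.

If $R$ is a power of two, a random polynomial of degree less than $k$ over $\mathbb F_{2^nR}$ provides the seeds. For a fixed profile, $w$ then has circuits of size $\poly(k,n)$.

We use a standard moment bound, as in \cite{BR94}.

\begin{lemma}\label{lem:conc}
Fix at most $2^{St^{13}}$ functions $F:\X\times[R]\to[-t^3,t^3]$. With probability at least $1-2^{-2t}$, all of them satisfy
\[
\big|\E_{x\sim\mu}F(x,u_x)-\E_{x\sim\mu}\E_{j\sim[R]}F(x,j)\big|\le t^{-5}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the difference for one $F$, and let $\nu=4St^{13}\le k$. The moment $\E[Y^\nu]$ is the same as for independent seeds. Since $\sum_x\mu(x)^2\le1/N$, symmetrization and Khintchine's inequality give
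\[
\E[Y^\nu]\le(4\nu t^6/N)^{\nu/2}\le(t^{-5}/2)^\nu .
\]
Thus $\Pr[|Y|>t^{-5}]\le2^{-\nu}$, and a union bound finishes the proof.
\end{proof}

We always include the function $F(x,j)=\omega_j$, so that $|Z-1|\le t^{-5}$ on this event.

\section{Removing Queries over a Typical Distribution}

\subsection{A General Reduction}

The reduction depends on $\D$ only through $\lambda$. It uses the same number of examples as $\A$ and returns the output of $\A$, so it preserves properness.

\begin{algorithm}[h]
\caption{The sample-only algorithm $\Af$}\label{alg:flat}
\begin{algorithmic}[1]
\State \textbf{Input:} examples $(x_1,y_1),\dots,(x_m,y_m)$, where $m$ is the sample size of $\A$.
\State Obtain $z_i$ by negating each $y_i$ independently with probability $\lambda$.
\State Store $z_i$ at position $x_i$ of a table, keeping the first value if a point repeats.
\State Run $\A$ on the examples $(x_i,z_i)$. Answer its queries from the table, filling each missing entry with a fair coin.
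\State \Return the output of $\A$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
With probability at least $1-2^{-t}$ over $u$, the following holds for all $\A\in\Algs$, all $g\in\HH$, and all $c,\eps,\delta$. If $\A$ is $(c,\eps,\delta)$-sound against $g$ over $\D$, then $\Af$ is $(c,\eps',\delta+O(1/t))$-sound against $g$, both over $\mu$ and over $\D$, where
\begin{equation}\label{eq:eps}
\eps'=\frac{(c-1)\lambda+\eps+O(c/t)}{\beta}.
\end{equation}
\end{theorem}

Since $1/2-\lambda=\beta/2$ and $\beta\le1$, for $\eta\ge0$ and $t\ge Kc/\tau$ we have
\begin{equation}\label{eq:weak}
c(\lambda+\beta\eta)+\eps\le\tfrac12-\tau
\quad\Longrightarrow\quad
c\eta+\eps'\le\tfrac12-\tfrac\tau2 .
\end{equation}
Thus $\Af$ beats random guessing whenever $c<1/(2\lambda)$ and both $\opt$ and $\eps$ are small.

\subsubsection{Learners That Depend on the Distribution}

\begin{lemma}[Presampling]\label{lem:pre}
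Let $\mathcal E$ be a set of seed vectors of probability at least $e^{-\sigma}$. Let $\gamma>0$ and $\sigma/\gamma+T\le k$. There are $I\subseteq\X$ with $|I|\le\sigma/\gamma$ and $v\in[R]^I$ such that every randomized test that adaptively reads at most $T$ seeds satisfies
\[
\Pr[\text{accept}\mid u\in\mathcal E,\ u_I=v]\le e^{\gamma T}\Pr[\text{accept}\mid u_I=v].
\]
On the right, the seeds outside $I$ may be taken to be fully independent and uniform.
\end{lemma}

\begin{proof}
Among pairs with $\Pr[u_I=v]>0$, choose one maximizing $e^{-\gamma|I|}\Pr[\mathcal E\mid u_I=v]$. Comparison with $I=\emptyset$ shows that $|I|\le\sigma/\gamma$ and $\Pr[\mathcal E\mid u_I=v]>0$.

Fix the coins of the test. Its accepting set is a disjoint union of events $Q$, each fixing at most $T$ seeds. For each $Q$ that has positive probability given $u_I=v$, maximality gives
\[
\Pr[\mathcal E\mid Q,\,u_I=v]\le e^{\gamma T}\Pr[\mathcal E\mid u_I=v].
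\]
By Bayes' rule, $\Pr[Q\mid\mathcal E,u_I=v]\le e^{\gamma T}\Pr[Q\mid u_I=v]$. Sum over $Q$ and average over the coins. The last assertion holds because $|I|+T\le k$.
\end{proof}

The next proposition is the core of the argument. It says that correctness on even a tiny fraction of reweightings makes the queries removable.

\begin{proposition}\label{prop:core}
Fix $\A\in\Algs$, a Boolean $g$, and $c,\eps,\delta$. Let $\mathcal E$ be the set of $u$ for which $Z\ge1/2$ and $\A$ is $(c,\eps,\delta)$-sound against $g$ over $\D_u$. If $\Pr[\mathcal E]\ge e^{-3(S+t)}$, then $\Af$ is $(c,\eps_1,\delta+O(1/t))$-sound against $g$ over $\mu$, where
\[
\eps_1=\frac{(c-1)\lambda+\eps+2(c+1)/t}{\beta}.
\]
\end{proposition}

\begin{proof}
Let $L=t^6$, $T=L+t$ and $\gamma=1/(tT)$. Lemma~\ref{lem:pre} provides $(I,v)$ with $|I|=O(St^8)$. Fix a labeling $p$, and consider the following test, which reads at most $T$ seeds.
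\begin{enumerate}
\item Draw independent signs $y(x)$, with mean $p(x)$ for $x\notin I$ and mean $0$ for $x\in I$. Define $f=r\cdot y$. Each value of $f$ can be computed by reading one seed.
\item Draw $L$ \emph{candidates} from $\mu$, and keep each candidate $x$ with probability $w(x)/B$. Reject if fewer than $m+t^3$ are kept. The first $m$ kept points are for training, and the next $t^3$ are for validation.
\item Run $\A$ on the training points labeled by $f$, with oracle $f$.
\item Accept if the output is $\bot$, or if it is an $h$ whose validation error satisfies
\[
\widehat{\err}(h)\le c\cdot\widehat{\err}(g)+\eps+(c+1)/t .
\]
\end{enumerate}

\paragraph{The test usually accepts.}
Fix $u\in\mathcal E$ and $y$. Each candidate is kept with probability $Z/B\ge1/(2t)$, so Step~2 rejects with probability $O(1/t)$. The kept points are i.i.d.\ from $\D_u$. By Hoeffding's inequality, both validation errors are within $1/t$ of the true errors, except with probability $O(1/t)$. Soundness of $\A$ then gives acceptance probability at least $1-\delta-O(1/t)$.

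Since $\gamma T=1/t$, Lemma~\ref{lem:pre} gives a bound of the same form when $u_I=v$ and the other seeds are independent. We work with these independent seeds from now on.

\paragraph{An ideal experiment.}
Modify the test in two ways. First, give every candidate $x$ its own fresh uniform seed and its own fresh sign $y$ of mean $p(x)$. These determine its label and its probability of being kept. Second, answer the queries of $\A$ from a table that initially holds only the training examples, filling missing entries with fair coins.

In the original test, the values of $f$ at points that are not candidates are independent fair coins. Outside $I$ this is due to $r$, and inside $I$ it is due to $y$. Hence the experiments can be coupled to agree unless one of the following occurs:
\begin{itemize}
\item two candidates coincide;
\item a candidate lies in $I$;
\item $\A$ queries a candidate that is not a training point.
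\end{itemize}
In the ideal experiment, the decisions to keep candidates are independent of their locations. Given these decisions, the non-training locations are i.i.d.\ from $\mu$ and independent of the run of $\A$. The three events therefore have total probability at most $L(L+|I|+t)/N=O(1/t)$. So the ideal test also accepts with probability at least $1-\delta-O(1/t)$.

\paragraph{The ideal experiment runs $\Af$.}
A kept candidate has seed $j$ with probability $\omega_j/R$, independently of its pair $(x,y)$. Its label is thus $y$, negated with probability $\lambda$. Consequently, Step~3 is exactly a run of $\Af$ on $(\mu,p)$. Moreover, the validation error of any fixed $h$ has mean $\lambda+\beta\err_\mu(h,p)$.

Apply Hoeffding's inequality once more. With probability at least $1-\delta-O(1/t)$, the output is $\bot$ or satisfies
\[
\lambda+\beta\err_\mu(h,p)\le c\big(\lambda+\beta\err_\mu(g,p)\big)+\eps+2(c+1)/t .
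\]
Rearranging proves the proposition.
\end{proof}

\subsubsection{Labels That Depend on the Distribution}

\begin{lemma}\label{lem:transfer}
Fix at most $2^{2S+t}$ randomized tests, each taking $s=2t^3$ labeled examples. With probability at least $1-2^{-2t}$ over $u$, the following holds. For each test and each labeling $f$, there is a labeling $p$ such that the acceptance probabilities on $(\D,f)^s$ and $(\mu,p)^s$ differ by at most $2/t$.
\end{lemma}

\begin{proof}
Consider one test. Fixing all but one of its examples turns its acceptance probability into a function $\phi(x,y)=\phi_0(x)+y\phi_1(x)$ with values in $[0,1]$. Let $\Phi$ be the set of these functions, so $|\Phi|\le s2^{(n+1)s}=2^{O(t^4)}$.

Put $\eta=1/(st)$ and start from $p=0$. While some $\phi\in\Phi$ and sign $\xi$ satisfy $\xi\E_\D[(f-p)\phi_1]>\eta$, replace $p$ by $\clip(p+\eta\xi\phi_1)$. Each step lowers $\E_\D[(f-p)^2]$ by at least $\eta^2$. After at most $\eta^{-2}=4t^8$ steps, we have
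\[
|\E_{(\D,f)}\phi-\E_{(\D,p)}\phi|\le\eta\qquad\text{for all }\phi\in\Phi .
\]

The final $p$ is determined by the sequence of pairs $(\phi,\xi)$. It therefore lies in a set of $2^{O(t^{12})}$ labelings that depends on neither $u$ nor $f$. Apply Lemma~\ref{lem:conc} to the functions $\omega_j(\phi_0(x)+p(x)\phi_1(x))$, over all tests and all such $p$ and $\phi$. This gives
\[
|\E_{(\D,p)}\phi-\E_{(\mu,p)}\phi|=O(t^{-5})\le\eta .
\]
Now replace the $s$ examples one at a time. Each replacement changes the acceptance probability by at most $2\eta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The conclusion is vacuous unless $c\le t$ and $\eps,\delta\le1$. Rounding these parameters up to multiples of $1/t$ preserves the hypothesis and affects only the $O(\cdot)$ terms. This leaves at most $2^{2S+t}$ tuples $(\A,g,c,\eps,\delta)$.

Call a tuple \emph{good} if the conclusion of Proposition~\ref{prop:core} holds for it. This property does not depend on $u$. For every other tuple, the corresponding set $\mathcal E$ has probability less than $e^{-3(S+t)}$. Except with probability $2\cdot2^{-2t}$, we have $Z\ge1/2$ and $u$ lies in none of these sets. Every tuple that is sound over $\D$ is then good. This proves the claim over $\mu$.

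For each good tuple, define a test that runs $\Af$ on $m$ examples and validates on $t^3$ others. It accepts if the output is $\bot$ or if $\widehat{\err}(h)\le c\cdot\widehat{\err}(g)+\eps_1+(c+1)/t$. On every $(\mu,p)$, it accepts with probability at least $1-\delta-O(1/t)$. On the event of Lemma~\ref{lem:transfer}, the same holds on every $(\D,f)$. By Hoeffding's inequality, $\Af$ is therefore $(c,\eps_1+2(c+1)/t,\delta+O(1/t))$-sound against $g$ over $\D$.

The total failure probability over $u$ is at most $3\cdot2^{-2t}\le2^{-t}$.
\end{proof}

\subsection{Query Learning Implies Sample-Based Learning}

The next corollary places no restriction on the class, which may depend on $\D$.

\begin{corollary}\label{cor:all}
On the event of Theorem~\ref{thm:main}, suppose that $\A\in\Algs$ $(c,\eps,\delta)$-learns a class $\CC$ over $\D$, with $\delta<1$. Then $\Af$ $(c,\eps'',\delta+O(1/t))$-learns $\CC$ over $\D$, where
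\[
\eps''=\frac{(c-1)\lambda+(2c+1)\eps+O(c/t)}{\beta}.
\]
\end{corollary}

\begin{proof}
Let $g\in\CC$. Running $\A$ on the target $g$ shows that some $\tilde g\in\HH$ has $\err_\D(\tilde g,g)\le\eps$. By the triangle inequality, $\A$ is $(c,(c+1)\eps,\delta)$-sound against $\tilde g$. Apply Theorem~\ref{thm:main}, and then return from $\tilde g$ to $g$ at a further cost of $c\eps\le c\eps/\beta$.
\end{proof}

For $c=1$, the excess error is $(3\eps+O(1/t))/\beta$. For $\lambda=0$, queries can be removed at every ratio $c$, with no loss in the ratio.

\subsection{Refutation from Soundness on One Distribution}

An \emph{$\eta$-refuter} for $\CC$ over $\mu$ \cite{KL18,LQ25} receives examples from $(\mu,p)$. With probability at least $2/3$, it must answer \textsf{structure} if some $g\in\CC$ has error at most $\eta$, and \textsf{noise} if $p\equiv0$.

\begin{corollary}\label{cor:ref}
On the event of Theorem~\ref{thm:main}, let $\A\in\Algs$ be $(c,\eps,1/10)$-sound over $\D$ against every member of $\CC\subseteq\HH$. Suppose that over $\mu$, for every target, $\A$ outputs $\bot$ with probability at most $1/10$. If $c(\lambda+\beta\eta)+\eps\le1/2-\tau$ and $t\ge Kc/\tau$, then one run of $\Af$ and $O(1/\tau^2)$ further examples suffice to $\eta$-refute $\CC$ over $\mu$.
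\end{corollary}

\begin{proof}
Answer \textsf{structure} exactly when $\Af$ returns $\bot$ or a hypothesis with empirical error at most $1/2-\tau/4$ on the further examples. If some concept has error at most $\eta$, correctness follows from \eqref{eq:weak}. If $p\equiv0$, then unless an example repeats, $\A$ runs over $\mu$ on a uniformly random target. It returns $\bot$ with probability at most $1/10+O(1/t)$, and every hypothesis has error exactly $1/2$.
\end{proof}

\section{Semi-Agnostic Learning at the Threshold}

In this section, \emph{polynomial overhead} means time polynomial in $n$, $1/\eta$, the bit lengths of the constants used, and the times needed to run $\A$, evaluate its hypotheses and sample $\mu$. Both algorithms below use only membership queries.

\begin{theorem}\label{thm:upper}
Suppose that $\lambda>0$ and $M=1/(2\lambda)\le t$. With probability at least $1-2^{-t}$ over $u$, the following holds for every class $\CC$ and every $\eta\in[1/t,1]$. If some $\A\in\Algs$ $(1,\eta,1/3)$-learns $\CC$ over $\mu$, then $\CC$ is $(M,O(BM\eta),1/10)$-learnable over $\D$ with polynomial overhead.
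\end{theorem}

\begin{theorem}\label{thm:worst}
Let $1<\kappa\le t$ and $\eta\in[1/t,1]$. Suppose that some $\A\in\Algs$ $(1,\eta,1/3)$-learns $\CC$ over $\mu$. Then a single algorithm with polynomial overhead $\big(\frac{1+\kappa}2,O(\kappa\eta),\frac1{10}\big)$-learns $\CC$ over every distribution proportional to $w\mu$ with $w:\X\to[1,\kappa]$.
\end{theorem}

\subsection{Building a Predictor}

Let $\A$ and $\eta$ be as in the theorems.

\begin{claim}\label{clm:real}
Given queries to $z:\X\to[-1,1]$, one run of $\A$ finds, with probability at least $1/2$, a function $g'\in\HH$ with $\E_\mu[zg']\ge\max_{g\in\CC}\E_\mu[zg]-3\eta$.
\end{claim}

\begin{proof}
Let $g^\star$ attain the maximum. Lazily draw independent signs $f'(x)$ with means $z(x)$. Run $\A$ on $f'$, generating its examples by sampling from $\mu$. With probability at least $2/3$, its output satisfies $\E_\mu[f'g']\ge\E_\mu[f'g^\star]-2\eta$. By Hoeffding's inequality, $|\E_\mu[(f'-z)h]|\le\eta/2$ for all $h\in\HH\cup\{g^\star\}$, except with probability $2(2^S+1)e^{-\eta^2N/8}\le1/6$.
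\end{proof}

\begin{remark}\label{rem:advice}
An algorithm that can evaluate $w$ may apply the claim to $z=wf/B$. This gives excess error $O(B\eta)$ over $\D$ without using any examples, so Algorithm~\ref{alg:flat} cannot work for it in general. For uniform $\mu$, storing all the seeds takes $N\log R$ bits. Thus, for a fixed profile and independent seeds, the advice bound $S\le N/t^{30}$ is optimal up to a $\poly(t)$ factor.
\end{remark}

\begin{lemma}\label{lem:boost}
Let $\psi:[-1,1]\times\{\pm1\}\to[-1,1]$ be given, piecewise linear in its first argument with $O(1)$ pieces. With queries to $f$ and polynomial overhead, one can find, with probability at least $0.95$, a labeling $p$ such that
\[
\Delta(g):=\E_\mu\big[(f-p)\,\psi(p,g)\big]\le9\eta\qquad\text{for all }g\in\CC .
\]
Given $\psi$ and $\eta$, the labeling $p$ is determined by a list of at most $\eta^{-2}$ members of $\HH$.
\end{lemma}

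\begin{proof}
Write $\psi(p,g)=\psi_0(p)+g\psi_1(p)$, and start from $p=0$. In each round, set $z=(f-p)\psi_1(p)/2$. Then $\Delta(g)-2\E_\mu[zg]$ does not depend on $g$. Apply Claim~\ref{clm:real} $O(\log(2/\eta))$ times, so that some output $g'$ has $\Delta(g')\ge\max_{g\in\CC}\Delta(g)-6\eta$. Estimate $\Delta$ on every output to within $\eta$, by sampling from $\mu$. We can make the failure probability of a round at most $\eta^2/40$.

If all estimates are at most $2\eta$, stop. In this case $\max_{g\in\CC}\Delta(g)\le9\eta$. Otherwise we have found $g'$ with $\Delta(g')>\eta$, and we replace $p$ by $\clip(p+\eta\psi(p,g'))$. This lowers $\E_\mu[(f-p)^2]$ by at least $2\eta\Delta(g')-\eta^2\ge\eta^2$, so there are at most $\eta^{-2}$ updates. To evaluate $p(x)$, we replay the updates at the single point $x$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:worst}}

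It suffices to construct a real-valued hypothesis $h:\X\to[-1,1]$. Indeed, we can round $h$ to signs using pairwise independent thresholds of precision $\eta$. This changes the expected error by $O(\eta)$. The variance of the error is at most $\max_x\D(x)\le2t/N$. By Chebyshev's inequality, rounding adds only $O(\eta)$ to the error with probability $0.99$.

In both proofs, $M$ denotes the claimed ratio. For a Boolean $g$, we study
\begin{equation}\label{eq:loss}
\ell=(1-hf)-M(1-gf),\qquad\text{for which}\qquad
\E_\mu[w\ell]=2Z\big(\err_\D(h,f)-M\err_\D(g,f)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Round $\eta$ up to a multiple of $1/t$. Let $\theta=\omega_{R/2}$ be the median weight. Then
\begin{equation}\label{eq:median}
0<\theta\le2,\qquad \E_{j\sim[R]}|\omega_j-\theta|=(1-\lambda)-\lambda=\beta,\qquad \beta M=M-1 .
\end{equation}
Apply Lemma~\ref{lem:boost} with
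\[
h=\clip\Big(\frac{\theta M}{\beta}\,p\Big),\qquad \psi(p,g)=\one[g\ne h]\cdot\frac{Mg-h}{M+1},
\]
and output $h$.

Let $g_0\in\CC$ be optimal for $f$ over $\D$. Since $\A$ learns the target $g_0$ over $\mu$, some $g\in\HH$ has $\err_\mu(g,g_0)\le\eta$. Then $\Delta(g)\le13\eta$. When $Z\ge1/2$, we also have $\err_\D(g,f)\le\opt+2B\eta$. By \eqref{eq:loss}, it suffices to show that $\E_\mu[w\ell]\le O(M\eta)$.

\paragraph{Separating the weights from the target.}
Where $g=h$, we have $\ell=(1-M)(1-gf)\le0$. Elsewhere, we use $\ell=1-M+f(Mg-h)$ and $|Mg-h|=M-gh$ to obtain
\[
w\ell\le w(1-M)+|w-\theta|(M-gh)+\theta f(Mg-h).
\]
The first two terms do not involve $f$, and the last does not involve $w$.

\paragraph{Averaging the weights.}
Over all $u$, $f$, $\A$ and $\eta$, there are at most $2^{O(St^2)}$ possible pairs $(g,h)$. Apply Lemma~\ref{lem:conc} to all the functions
\[
F(x,j)=\one[g\ne h]\cdot\big(\omega_j(1-M)+|\omega_j-\theta|(M-gh)\big).
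\]
By \eqref{eq:median}, the second factor has mean $1-M+\beta(M-gh)=-\beta gh$ over $j$. Hence
\[
\E_\mu[w\ell]\le\E_\mu\big[\one[g\ne h]\cdot\big(\theta f(Mg-h)-\beta gh\big)\big]+t^{-5}.
\]

\paragraph{Replacing the target by the predictor.}
Substituting $p$ for $f$ costs $\theta(M+1)\Delta(g)\le O(M\eta)$. It remains to check that, wherever $g\ne h$,
\[
g\,(\theta Mp-\beta h)-\theta ph\le0 .
\]
We always have $ph\ge0$. If no clipping occurs, then $\theta Mp-\beta h=0$. If clipping occurs, then $h\in\{\pm1\}$ and so $g=-h$, while $\theta Mp-\beta h$ has the sign of $h$. The inequality holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Now $M=(1+\kappa)/2$. Apply Lemma~\ref{lem:boost} with
\[
h=\clip\Big(\frac{\kappa}{M-1}\,p\Big),\qquad\psi(p,g)=\frac{\kappa g-Mh}{\kappa+M}.
\]
Fix $g\in\CC$. Where $g=f$, we have $\ell=1-hf\ge0$, so $w\ell\le\kappa(1-hf)$. Where $g=-f$, we have $\ell=-\kappa-hf\le0$, so $w\ell\le-\kappa-hf$. The two bounds can be written together as
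\[
w\ell\le f(\kappa g-Mh)-(M-1)gh .
\]
Substituting $p$ for $f$ costs $O(\kappa\eta)$ in expectation, and leaves
\[
g\big(\kappa p-(M-1)h\big)-Mph .
\]
If no clipping occurs, this equals $-Mph\le0$. Otherwise it is at most $\kappa|p|-(M-1)-M|p|=(M-1)(|p|-1)\le0$. Since $Z\ge1$, the theorem follows from \eqref{eq:loss}.
\end{proof}

\section{Lower Bounds Below the Threshold}

\subsection{Parities with Noise}

\begin{proposition}\label{prop:lpn}
Let $\mu$ be uniform, and let $P\subseteq\HH$ be a set of parities. On the event of Theorem~\ref{thm:main}, suppose that $\A\in\Algs$ $(c,\eps,1/3)$-learns a class containing $P$ over $\D$, where $c\lambda+\eps\le1/2-\tau$ and $t\ge Kc/\tau$. Then any $\chi\in P$ can be recovered, with probability at least $0.6$, from uniform examples with noise rate $\lambda$. This takes one run of $\A$, and $\poly(n/\tau)$ further steps and evaluations of its hypothesis.
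\end{proposition}

\begin{proof}
The noisy examples are distributed as those that $\Af$ passes to $\A$ when the target is $\chi$. Run the remaining steps of $\Af$ on them. By \eqref{eq:weak}, with probability at least $2/3-O(1/t)$ the output satisfies $\E_\mu[h\chi]\ge\tau$. Fact~\ref{fact:gl} then gives a list containing $\chi$. The noisy labels have correlation $\beta\ge2\tau$ with $\chi$, and correlation zero with every other parity. Fresh examples therefore identify $\chi$ in the list.
\end{proof}

\subsection{Statistical Algorithms with Unrestricted Membership Queries}

\begin{definition}[Query-aided SQ algorithm]
A \emph{$(q,\tau)$-query-aided SQ algorithm} receives no examples. It makes at most $q$ arbitrary membership queries and at most $q$ statistical queries. A statistical query is a deterministic procedure $\phi$ that, given $x$, makes at most $q$ membership queries and returns $\phi^f(x)\in[0,1]$. Any value within $\tau$ of $\E_\D[\phi^f]$ is a valid answer. The algorithm must succeed for every valid oracle.
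\end{definition}

This model captures the MQ-SQ algorithms of \cite{LQ25}. Their queries of Types III--V are statistical queries in this sense, and those of Types I--II can be estimated with membership queries. The algorithm of Theorem~\ref{thm:upper} also lies in the model.

\begin{theorem}\label{thm:sq}
Fix $c,q,\tau$ with $t\ge Kcq^3/\tau^2$, and fix at most $2^S$ such algorithms with outputs in $\HH$. Let $g_1,\dots,g_d\in\HH$ satisfy $|\E_\mu[g_ig_j]|\le1/d$ for $i\ne j$. With probability at least $1-2^{-t}$ over $u$, the following holds. If one of the algorithms $(c,\eps,1/3)$-learns $\{g_1,\dots,g_d\}$ over $\D$ with $c\lambda+\eps\le1/2-\tau$, then $q/\tau^2=\Omega(d)$.
\end{theorem}

For parities of $\log n$ variables and uniform $\mu$, we may take $d=\binom n{\log n}$. Thus every constant ratio below $1/(2\lambda)$ requires $q/\tau^2=n^{\Omega(\log n)}$ once $\eps$ is a small enough constant.

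\begin{proof}
For a statistical query $\phi$, let $\phi(x,y)$ be its value at $x$ when the oracle's answer at $x$ itself is replaced by $y$. Put $s=O(\tau^{-2}\log(2q))$, with a sufficiently large constant. We convert each algorithm $\mathcal B$ in the family into a query algorithm $\A$ with $s$ examples:
\begin{enumerate}
\item Run $\mathcal B$. Answer each statistical query $\phi$ by averaging $\phi(x,y)$ over $s$ fresh pairs, with $x\sim\mu$ and $y$ a fair coin.
\item For each $\phi$ that was asked, compute its average on the labeled examples. If some average differs from the answer given by more than $\tau/2$, output $\bot$. Otherwise output the hypothesis $h$ of $\mathcal B$.
\end{enumerate}
This makes at most $q+2q^2s\le t$ queries. Apply Theorem~\ref{thm:main} to the converted family.

\paragraph{Soundness over $\D$.}
The first step does not use the examples. So with probability $0.99$, every average in the second step is within $\tau/2$ of $\E_\D[\phi^f]$. In that case, either $\A$ outputs $\bot$ or all its answers were valid. Compare this run with the valid oracle that gives the same answer when it is valid, and the exact value otherwise. It follows that if $\mathcal B$ learns, then $\A$ is $(c,\eps,0.35)$-sound against each $g_i$. By \eqref{eq:weak}, on $(\mu,g_i)$ the algorithm $\Af$ returns $\bot$ or has error at most $1/2-\tau/2$, with probability at least $0.6$.

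\paragraph{The behavior of $\Af$.}
The oracle supplied by $\Af$ is a uniformly random function $F$, overwritten at the example points. Consider the run with $F$ left unchanged. The queries of the first step are independent of the examples. The queries made while evaluating $\phi$ at one example are independent of the other examples. Hence the overwriting matters with probability at most $st/N=O(1/t)$.

With oracle $F$, write each statistical query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$. These functions and $h$ are independent of $i$. With probability $0.98$, every answer in the first step is within $\tau/8$ of $\E_\mu[\phi_0]$, and every average in the second step is within $\tau/8$ of $\E_\mu[\phi_0]+\beta\E_\mu[g_i\phi_1]$.

We finish with the usual SQ dimension argument \cite{BFJKMR94}. The Gram matrix of the $g_i$ has norm at most $2$, so $\sum_i\E_\mu[g_iv]^2\le2$ for every $v:\X\to[-1,1]$. Thus at most $32(q+1)/\tau^2$ of the $g_i$ have absolute correlation above $\tau/4$ with $h$ or with some $\phi_1$. Suppose that $d\ge3200(q+1)/\tau^2$, and choose $i$ uniformly. With probability at least $0.9$, the algorithm $\Af$ then returns a hypothesis of error at least $1/2-\tau/8$. This contradicts its soundness.
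\end{proof}

\subsection{Putting Everything Together: A Uniformly Random Distribution}

\begin{theorem}\label{thm:simplex}
Let $\D$ be uniform in the simplex of distributions on $\{0,1\}^n$. With probability $1-2^{-\Omega(n)}$, the following hold for every class $\CC$, every $\eps\ge2^{-n/200}$, and every query algorithm $\A$ that has at most $2^{n/2}$ bits of code and advice and outputs a circuit in time $2^{n/100}$.
\begin{enumerate}
\item If $\A$ $(1,\eps,1/4)$-learns $\CC$ over $\D$, then $\Af$ $(1,5\eps,1/3)$-learns $\CC$ over $\D$.
\item If $\A$ $(1,\eps,1/3)$-learns $\CC$ over the uniform distribution, then $\CC$ is $\big(\frac1{1-\ln2},O(n\eps),\frac1{10}\big)$-learnable with queries over $\D$, with polynomial overhead.
\item Fix constants $c$ and $\eps$ with $c(1-\ln2)+2\eps<1$, and let $n$ be large. If $\A$ $(c,\eps,1/3)$-learns $\CC$ over $\D$, then the parities in $\CC$ can be recovered from uniform examples with noise rate $0.15$, with polynomial overhead.
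\end{enumerate}
\end{theorem}

\begin{proof}
A uniform point of the simplex is obtained by normalizing the independent exponential weights $-\ln(1-V_x)$, where each $V_x$ is uniform in $[0,1)$. Let $R=2^{4n}$ and $u_x=\lfloor RV_x\rfloor+1$. Let $\omega$ be the profile proportional to the numbers $-\ln(1-(j-1)/R)$, each rounded down to a multiple of $1/R$. Then $B=O(n)$, and
\[
\lambda=\int_0^{\ln2}ze^{-z}\,dz+O(2^{-2n})=\frac{1-\ln2}2+O(2^{-2n}),\qquad\beta=\ln2+O(2^{-2n}).
\]

With probability at least $1-2^{-n}$, every $V_x$ is at most $1-2^{-2n}$. The discretization then changes each weight by $O(2^{-2n})$. If also $Z\ge1/2$, then $\D$ is within total variation distance $O(2^{-2n})$ of the reweighting $\D_u$ of the uniform distribution.

Take $t=\lceil2^{n/100}\rceil$ and $S=\lceil2^{n/2}\rceil+1$, and let $\HH$ consist of all circuits of size at most $t$. Then \eqref{eq:size} holds for large $n$. Passing between $\D$ and $\D_u$ changes all errors and failure probabilities by $O(1/t)$.

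The first item now follows from Corollary~\ref{cor:all}, since $3/\ln2<5$. The second follows from Theorem~\ref{thm:upper}. The third follows from Proposition~\ref{prop:lpn}, after adding independent noise to raise the rate from $0.15$ to $\lambda\approx0.1534$.
\end{proof}

Juntas on $\log n$ variables are polynomial-size decision trees, and they include the parities of $\log n$ variables. Hence the last two items and Fact~\ref{fact:gl} give the corollary stated in the introduction.

\end{document}
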